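\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\calP}{\mathcal{P}}
\newcommand*{\calC}{\mathcal{C}}
\newcommand*{\calD}{\mathcal{D}}
\newcommand*{\ind}{\mathbf{1}}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Hoeffding statistics of random graphs with prescribed degrees]{Concentration bounds for Hoeffding statistics of random graphs with arbitrary prescribed degrees}
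\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a random simple graph on $n$ vertices with an arbitrary prescribed degree sequence, either uniform or weighted by a product of edge weights. We prove that with high probability its adjacency matrix satisfies $\|A-\EE A\|\le C(\Sigma+\sqrt{\log n})$, where $\Sigma^2$ is the largest sum of edge variances at a vertex. This is optimal up to the constant when $\Sigma^2\ge\log n$. We also prove a Bernstein inequality for bounded linear statistics of the edges, with a prefactor exponential in the vertex cover number of their support. General weights require such a prefactor. For the uniform distribution we prove in addition a variance bound and a subexponential tail bound without it.
\end{abstract}
\maketitle

\section{Preliminaries}
A permutation is a subgraph of $K_{n,n}$ with all degrees equal to one. A sample of size $m$ drawn without replacement is a subgraph of $K_{2,n}$ with degrees $m,n-m$ on one side and $1$ on the other. In both cases the Hoeffding statistics are the linear functions of the edge indicators, and they concentrate much as if the edges were independent, see~\cite{Hoe,Cha} and in particular the Bennett-type bounds of Polaczyk~\cite{Pol}.

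We ask how much of this survives for a random simple graph with an \emph{arbitrary} degree sequence. Such a graph has no symmetry in general, and even its edge probabilities are not explicit. With no assumption on the degrees, we bound the operator norm of its centered adjacency matrix and the large deviations of its linear statistics. When the distribution is uniform, we also bound the variances and moderate deviations of these statistics. All constants are absolute.

\subsection{Organization of this paper}
Section~\ref{sec:suprema} deals with suprema, including the operator norm, and Section~\ref{sec:single} with a single statistic. Earlier work is discussed in remarks after the theorems. Two propositions on which the arguments rest are proved in Section~\ref{sec:proofs}. The appendices contain two auxiliary lemmas and some examples.

\subsection{Basic notation}
Let $n\ge2$ and let $\calP$ be the set of two-element subsets of $[n]=\{1,\dots,n\}$. We identify simple graphs on $[n]$ with elements of $\{0,1\}^{\calP}$. Given degrees $d_1,\dots,d_n$ and weights $w_e\ge0$, let $X$ be the random graph with
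\begin{equation}\label{eq:model}
 \PP(X=x)\ \propto\ \ind\{\deg_x(i)=d_i\text{ for all }i\}\prod_{e\colon x_e=1}w_e .
\end{equation}
We only assume that the right-hand side is not identically zero. We call~\eqref{eq:model} the \emph{weighted model}, and the case $w\equiv1$ the \emph{uniform model}. As weights may vanish, the weighted model includes bipartite graphs, directed graphs (through their bipartite representation) and subgraphs of any fixed graph, in each case with prescribed degrees.

Put $p_e=\EE X_e$ and $v_e=p_e(1-p_e)$, and note that
\begin{equation}\label{eq:square}
 (X_e-p_e)^2=v_e+(1-2p_e)(X_e-p_e).
\end{equation}
For $a\in\RR^{\calP}$, we call $\ip aX=\sum_ea_eX_e$ a \emph{Hoeffding statistic} and set
\[
 \sigma^2(a)=\sum_ea_e^2v_e,
 \qquad
 \tau(a)=\min\{\,|K|\colon K\subset[n]\text{ meets every }e\text{ with }a_e\ne0\,\}.
\]
Thus $\sigma^2(a)$ would be the variance if the edges were independent, and $\tau(a)$ is the vertex cover number of the support of $a$. The letter $C$ stands for absolute constants, $\|\cdot\|_r$ for the $L^r$ norm, and $\Ent(g)=\EE g\log g$ for the entropy of a probability density $g$.

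A \emph{balanced coloring} of a graph $\Gamma$ assigns signs $\omega_e=\pm1$ to its edges so that the signs at every vertex sum to zero. We write $|a|_\Gamma^2=\sum_{e\in\Gamma}a_e^2$. Let $X'$ be an independent copy of $X$. The weight of the pair $(X,X')$ depends only on $X+X'$, and therefore
\begin{equation}\label{eq:sym}
 \text{given $X+X'$, the vector $X-X'$ is a uniform balanced coloring of }\Gamma=\{e\colon X_e\ne X'_e\}.
\end{equation}

\section{Prescribed degrees -- concentration for suprema}\label{sec:suprema}
Let $A$ be the adjacency matrix of $X$, let $\|\cdot\|$ be the operator norm, and put
\[
 \Sigma^2=\max_{i}\sum_{j\ne i}v_{ij}\ \le\ \max_id_i .
\]
The first main result is the following.

\begin{theorem}\label{T:norm}
In the weighted model,
\[
 \forall\;x\ge1\qquad
 \PP\Bigl(\|A-\EE A\|>C\bigl(\Sigma+\sqrt{\log n}+\sqrt x\bigr)\Bigr)\le e^{-x}.
\]
\end{theorem}

\begin{remark}
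The operator norm dominates the length of each row, so $\EE\|A-\EE A\|^2\ge\Sigma^2$. Hence the bound has the right order for all degrees and weights with $\Sigma^2\ge\log n$. For general weights the term $\sqrt{\log n}$ is also needed, see Appendix~\ref{sec:examples}.

For uniform $d$-regular graphs, the bound $O(\sqrt d)$ was proved by Broder--Frieze--Suen--Upfal~\cite{BFSU} for $d=o(\sqrt n)$, by Cook--Goldstein--Johnson~\cite{CGJ} for $d=O(n^{2/3})$, and by Tikhomirov--Youssef~\cite{TY} for $n^\alpha\le d\le n/2$. This confirmed a conjecture of Vu up to a constant. The last paper also covers directed graphs whose degrees are within $O(\sqrt d)$ of $d$ in an Orlicz norm. These works use the method of Kahn and Szemer\'edi~\cite{FKS}. Theorem~\ref{T:norm} gives the bound $O(\sqrt{\max_id_i})$ for every degree sequence with $\max_id_i\ge\log n$, and for all weights. It does not recover the regular case with $d\ll\log n$, and it says nothing about the sharp constant.
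\end{remark}

The operator norm is a supremum of Hoeffding statistics, and we deduce Theorem~\ref{T:norm} from a comparison of such suprema with Gaussian ones. For a nonempty bounded set $T\subset\RR^{\calP}$, let
\[
 Z=\sup_{a\in T}\ip a{X-p}.
\]
Put $\mathcal S_k=\{a\colon\tau(a)\le2^k\}$. For a fixed graph $\Gamma$, define
\[
 W_\Gamma=\EE\sup_{a\in T}\sum_{e\in\Gamma}a_e\gamma_e,
 \qquad
 K_\Gamma=\sup_{a\in T}\sum_{k\ge0}2^{k/2}\dist(a,\mathcal S_k),
 \qquad
 \rho_\Gamma=\sup_{a\in T}|a|_\Gamma,
\]
where the $\gamma_e$ are independent standard Gaussian variables and distances refer to $|\cdot|_\Gamma$.

\begin{theorem}\label{T:sup}
In the weighted model, with the random graph $\Gamma$ of~\eqref{eq:sym},
\[
 \forall\;r\ge1\qquad
 \|Z_+\|_r\le C\,\bigl\|W_\Gamma+K_\Gamma+\sqrt r\,\rho_\Gamma\bigr\|_r .
\]
\end{theorem}

The main ingredient is that a uniform balanced coloring is subgaussian, up to a bounded loss for each vertex involved. This is proved in Section~\ref{sec:proofs}.

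\begin{proposition}\label{P:color}
Let $\Gamma$ be a finite simple graph which has a balanced coloring, let $\omega$ be a uniform one, and let $\theta\in\RR^\Gamma$.
\begin{enumerate}
\item[(i)] If $\tau(\theta)\le1$, then $\EE\ip\theta\omega^2\le4|\theta|_\Gamma^2$ and $\log\EE e^{\ip\theta\omega}\le2|\theta|_\Gamma^2$.
\item[(ii)] In general, $\log\EE e^{\ip\theta\omega}\le4\tau(\theta)+2|\theta|_\Gamma^2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:sup}]
We may assume that $T$ is finite. By Jensen's inequality, $\|Z_+\|_r$ is at most the $L^r$ norm of $\sup_{a\in T}\ip a{X-X'}_+$. In view of~\eqref{eq:sym}, it is enough to show that for a fixed $\Gamma$, a uniform balanced coloring $\omega$ and $x\ge1$,
\begin{equation}\label{eq:chain}
 \PP\Bigl(\sup_{a\in T}\ip a\omega>C(W_\Gamma+K_\Gamma+\sqrt x\,\rho_\Gamma)\Bigr)\le e^{-x}.
\end{equation}

Talagrand's majorizing measure theorem~\cite[Theorem 2.4.1]{Tal} provides sets $T_k\subset T$ with $|T_k|\le2^{2^k}$, equal to $T$ for large $k$, such that
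\[
 \sup_{a\in T}\sum_{k\ge0}2^{k/2}\dist(a,T_k)\le CW_\Gamma .
\]
For each point of $T_k$ choose a nearest point of $\mathcal S_k$, and let $T_k'$ be the set of chosen points. For $a\in T$, let $a_k$ be a point of $T'_k$ nearest to $a$. Then
\[
 |a-a_k|_\Gamma\le2\dist(a,T_k)+\dist(a,\mathcal S_k),
\]
and the right-hand side vanishes for large $k$.

Choose $k_0\ge0$ with $x\le2^{k_0}\le2x$, and redefine $a_{k_0-1}=0$. For $k\ge k_0$, the increment $b=a_k-a_{k-1}$ takes at most $\exp(2^{k+1})$ values as $a$ ranges over $T$, and $\tau(b)\le2^{k+1}$. Proposition~\ref{P:color} and the Chernoff bound give
\[
 \PP\bigl(\ip b\omega>10\cdot2^{k/2}|b|_\Gamma\bigr)\le\exp\bigl(8\cdot2^k-\tfrac{100}8\,2^k\bigr)\le\exp(-2^{k+2}).
\]
So, outside an event of probability at most $\sum_{k\ge k_0}\exp(-2^{k+1})\le e^{-x}$, every $a\in T$ satisfies
\[
 \ip a\omega\le10\sum_{k\ge k_0}2^{k/2}|a_k-a_{k-1}|_\Gamma
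 \le10\cdot2^{k_0/2}|a|_\Gamma+25\sum_{k\ge k_0}2^{k/2}|a-a_k|_\Gamma .
\]
This proves~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:norm}]
Let $T$ consist of the vectors $a=\pm(2z_iz_j)_{\{i,j\}\in\calP}$ with $z$ in the unit sphere of $\RR^n$. Then $Z=\|A-\EE A\|$ and $\rho_\Gamma\le\sqrt2$. Denote by $\Delta$ the maximal degree of $\Gamma$.

Bandeira and van Handel~\cite[Theorem 1.1]{BvH} proved that a symmetric matrix with entries $b_{ij}\gamma_{ij}$, independent up to symmetry, has expected norm at most $C\max_i(\sum_jb_{ij}^2)^{1/2}+C\max_{ij}|b_{ij}|\sqrt{\log n}$. Hence $W_\Gamma\le C(\sqrt\Delta+\sqrt{\log n})$.

To estimate $K_\Gamma$, fix $z$, relabel the vertices so that $|z_1|\ge|z_2|\ge\cdots$, and put $z_i=0$ for $i>n$. For $l\ge0$ let
\[
 \alpha_l^2=2^lz_{2^l}^2,
 \qquad
 \beta_l^2=\sum_{2^l<i\le2^{l+1}}\ \sum_{j\colon\{i,j\}\in\Gamma}z_j^2 .
\]
We have $\sum_l\alpha_l^2\le2$ and $\sum_l\beta_l^2\le\Delta$. Approximating $a$ by its restriction to the pairs that meet $\{1,\dots,2^k\}$ gives $\dist(a,\mathcal S_k)^2\le4\sum_{l\ge k}2^{-l}\alpha_l^2\beta_l^2$. By the Cauchy--Schwarz inequality,
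\[
 \sum_{k\ge0}2^{k/2}\dist(a,\mathcal S_k)
 \le2\sum_{l\ge0}\alpha_l\beta_l\sum_{k\le l}2^{(k-l)/2}\le10\sqrt\Delta .
\]

It remains to bound $\Delta$. Let $Y_i=\sum_j(X_{ij}-p_{ij})^2$, and define $Y_i'$ from $X'$ in the same way. Then $\Delta\le2\max_iY_i+2\max_iY_i'$. By~\eqref{eq:square}, $Y_i\le\Sigma^2+\ip b{X-p}$ for some $b\in[-1,1]^{\calP}$ with $\tau(b)\le1$ and $\sigma^2(b)\le\Sigma^2$. Theorem~\ref{T:Bernstein} below, whose proof uses only Proposition~\ref{P:color}, shows that $\PP(Y_i>5\Sigma^2+t)\le e^{4-t/16}$ for $t>0$. A union bound gives $\|\Delta\|_r\le C(\Sigma^2+\log n+r)$.

Theorem~\ref{T:sup} now yields $\|Z\|_r\le C(\Sigma+\sqrt{\log n}+\sqrt r)$. Markov's inequality with $r=x$ finishes the proof.
\end{proof}

\section{Concentration for a single Hoeffding statistic}\label{sec:single}
Throughout this section $f=\ip aX$ and $\sigma=\sigma(a)$. We state upper tail bounds, and the lower ones follow by changing the sign of $a$.

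\begin{theorem}\label{T:Bernstein}
In the weighted model, if $a\in[-1,1]^{\calP}$, then
\[
 \forall\;t>0\qquad
 \PP(f\ge\EE f+t)\le\exp\Bigl(4\tau(a)-\min\Bigl(\frac t{16},\frac{t^2}{64\sigma^2}\Bigr)\Bigr).
\]
\end{theorem}

This is Bernstein's inequality in the range $t\ge C(\sigma\sqrt{\tau(a)}+\tau(a))$. For general weights the term $\tau(a)$ cannot be removed, and the variance of $f$ may be far larger than $\sigma^2$, see Appendix~\ref{sec:examples}. The second main result shows that in the uniform model the fluctuations of $f$ are always $O(\sigma)$.

\begin{theorem}\label{T:uniform}
In the uniform model, for every degree sequence and every $a\in\RR^{\calP}$,
\begin{equation}\label{eq:var}
 \Var(f)\le16\sigma^2 .
\end{equation}
If moreover $a\in[-1,1]^{\calP}$, then
\begin{equation}\label{eq:exp}
 \forall\;x\ge1\qquad\PP\bigl(f>\EE f+C(\sigma x+x^2)\bigr)\le e^{-x}.
\end{equation}
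\end{theorem}

\begin{remark}
Concentration inequalities for edge counts and linear statistics of regular graphs and digraphs were obtained by Cook~\cite{Coo} and Cook--Goldstein--Johnson~\cite{CGJ}. The closest precedent of Theorem~\ref{T:Bernstein} is~\cite[Theorem D]{TY}. It is a Bennett-type bound for almost regular digraphs of degree at least $n^\alpha$, conditioned on a likely event, and it applies when $t$ exceeds a threshold that corresponds to $\sigma\sqrt n$. For irregular degrees, Barvinok~\cite{Bar} and Barvinok--Hartigan~\cite{BH} compare the graph with one having independent edges. That comparison costs a factor $n^{O(n)}$ and centers at the maximum entropy matrix instead of the mean.
\end{remark}

\begin{remark}
For permutations the bounds of~\cite{Pol} are stronger than ours. We do not obtain Poisson tails, and in the range $\sigma\ll t\ll\sigma\sqrt{\tau(a)}$ we only have~\eqref{eq:exp}. We leave open whether the term $\tau(a)$ can be dropped from Theorem~\ref{T:Bernstein} for all uniform models.
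\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:Bernstein}]
By~\eqref{eq:sym} and Proposition~\ref{P:color}, for every $\theta\in\RR^{\calP}$,
\[
 \EE\exp\Bigl(\ip\theta{X-X'}-2\sum_e\theta_e^2(X_e-X_e')^2\Bigr)\le e^{4\tau(\theta)}.
\]
Apply Jensen's inequality in $X'$. By~\eqref{eq:square}, the exponent becomes
\[
 \ip\eta{X-p}-4\sigma^2(\theta),\qquad\text{where}\quad\eta_e=\theta_e-2(1-2p_e)\theta_e^2 .
\]
By the intermediate value theorem, every $\eta_e\in[-\frac18,\frac18]$ arises from some $\theta_e$ with $|\theta_e|\le2|\eta_e|$. Consequently,
\begin{equation}\label{eq:laplace}
 \forall\;\eta\in[-\tfrac18,\tfrac18]^{\calP}\qquad
 \log\EE e^{\ip\eta{X-p}}\le4\tau(\eta)+16\sigma^2(\eta).
\end{equation}
By part (i) of the proposition, the term $4\tau(\eta)$ may be omitted when $\tau(\eta)\le1$. The theorem follows from the Chernoff bound with $\eta=\lambda a$ and $\lambda=\min(\frac18,\frac t{32\sigma^2})$.
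\end{proof}

The proof of Theorem~\ref{T:uniform} uses resampling. For $B\subset[n]$, let $Q_B$ be the conditional expectation given the induced subgraph $(X_e)_{e\subset B}$. For $e\in\calP$, the operator $E_e=Q_{[n]\setminus e}$ resamples the neighborhoods of the two vertices of $e$. Put $D_e=I-E_e$, an orthogonal projection in $L^2$, and define
\[
 H=\sum_eD_e,
 \qquad
 \calC=\sum_{|e\cap e'|=1}D_eD_{e'},
 \qquad
 \calD=\sum_{e\cap e'=\emptyset}D_eD_{e'},
\]
where the last two sums run over ordered pairs $(e,e')$. Then $H^2=H+\calC+\calD$. The next proposition is proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{P:square}
In the uniform model, the operators $\calC$ and $\calD$ are positive semidefinite.
\end{proposition}

\begin{remark}
In particular $H^2\ge H$, so $H$ has spectral gap at least one. For binary matrices this gap is due to Fu--Qin--Wang~\cite{FQW}, who use Caputo's reduction to triples~\cite{Cap}. For simple graphs, polynomial mixing of the switch chain was established in~\cite{OAI}. We do not claim the gap itself as new, and we give a proof because we need the signs of $\calC$ and $\calD$ separately. The idea of deriving covariance bounds from a spectral gap appears in~\cite{AJKPV}.
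\end{remark}

Any two graphs with the same degrees are connected by a sequence of switches $\{ik,jl\}\to\{il,jk\}$~\cite{Hak}. Such a switch does not change the subgraph induced on $[n]\setminus\{i,j\}$. Hence the kernel of $H$ consists of the constants, and every function of mean zero has the form $Hu$.

\begin{proof}[Proof of~\eqref{eq:var}]
Write $f-\EE f=Hu$, and put
\[
 f_i=\sum_{e\ni i}a_e(X_e-p_e),\qquad H_i=\sum_{e\ni i}D_e .
\]
The subgraph induced on $[n]\setminus\{i,j\}$ determines $X_{ij}$, by counting degrees. Therefore $D_{ij}f=D_{ij}(f_i+f_j)$, and $Hf=\sum_iH_if_i$. By Proposition~\ref{P:square}, $\sum_iH_i^2=2H+\calC\le2H^2$. Thus
\[
 \Var(f)=\EE[u\,Hf]=\sum_i\EE[f_i\,H_iu]\le\Bigl(\sum_i\Var(f_i)\Bigr)^{1/2}\bigl(2\Var(f)\bigr)^{1/2}.
\]
By~\eqref{eq:sym} and Proposition~\ref{P:color}(i), $2\Var(f_i)\le4\sum_{e\ni i}a_e^2\PP(X_e\ne X'_e)=8\sum_{e\ni i}a_e^2v_e$. So $\sum_i\Var(f_i)\le8\sigma^2$, and~\eqref{eq:var} follows.
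\end{proof}

For the tail bound we resample many vertices at once. Let $B_s$ contain each vertex independently with probability $s$, denote by $\Av$ the average over $B_s$, and put $R_s=\Av Q_{B_s}$. This is a self-adjoint, positive semidefinite Markov operator.

\begin{lemma}\label{L:R}
Consider the uniform model, and let $s\in[\frac12,\frac34]$.
\begin{enumerate}
\item[(i)] If $\EE g=0$, then $\|R_sg\|_2\le\frac{15}{16}\|g\|_2$.
\item[(ii)] Let $g$ be a probability density, and define $h(y)=\Av\Ent(Q_{B_y}g)$ for $y\in[0,1]$. For all $b\in[-1,1]^{\calP}$ and $\lambda\in[0,\frac18]$,
\[
 \lambda\EE\bigl[(g-R_sg)\ip bX\bigr]\le h'(s)+18\lambda^2\EE\Bigl[R_sg\sum_eb_e^2(X_e-p_e)^2\Bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $g=Hu$ and $\varepsilon=1-s$. Let $\widetilde H$ be the sum of $D_e$ over the pairs $e$ disjoint from $B_s$. Then $Q_{B_s}\widetilde H=0$ and $\Av\widetilde H=\varepsilon^2H$. By Proposition~\ref{P:square},
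\[
 \Av\widetilde H^2=\varepsilon^2H+\varepsilon^3\calC+\varepsilon^4\calD\le\varepsilon^2H^2 .
\]
The Cauchy--Schwarz inequality gives
\[
 \varepsilon^2\|g\|_2^2=\Av\EE\bigl[(g-Q_{B_s}g)\widetilde Hu\bigr]\le\bigl(\EE[g(g-R_sg)]\bigr)^{1/2}\,\varepsilon\|g\|_2 .
\]
Hence $0\le R_s\le1-\varepsilon^2\le\frac{15}{16}$ on functions of mean zero.

(ii) Fix $i\notin B$, and let $\eta\in[-\frac18,\frac18]^{\calP}$ be supported on the pairs containing $i$. Given the subgraph induced on $B$, the remaining edges form a weighted model in which $X_e$ has variance at most $Q_B(X_e-p_e)^2$. By Jensen's inequality and the case $\tau(\eta)\le1$ of~\eqref{eq:laplace}, the function
\[
 \Xi=(Q_{B\cup\{i\}}-Q_B)\ip\eta X-16\sum_e\eta_e^2\,Q_B(X_e-p_e)^2
\]
satisfies $Q_Be^\Xi\le1$, and so $\EE[e^\Xi Q_Bg]\le1$. Apply the variational formula for entropy to the density $Q_{B\cup\{i\}}g$ and the test function $\Xi+\log Q_Bg$. This gives
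\begin{equation}\label{eq:increment}
 \EE[g\,\Xi]\le\Ent(Q_{B\cup\{i\}}g)-\Ent(Q_Bg).
\end{equation}
We use~\eqref{eq:increment} with $B=B_s\setminus\{i\}$ and
\[
 \eta_{ij}=\lambda b_{ij}\bigl(\alpha\ind_{j\in B}+\beta\ind_{j\notin B}\bigr),
 \qquad\alpha=\frac{1-s^2}{2s},\quad\beta=\frac{1-s}2 ,
\]
noting that $\alpha,\beta\in[0,1]$. Average over $B_s$ and sum over $i$. By the product rule, the right-hand side becomes $h'(s)$.

To compute the left-hand side, fix $e=\{i,j\}$. For $J\subset e$ put $m_J=\Av\EE[g\,Q_{(B_s\setminus e)\cup J}X_e]$, and define $y_J\ge0$ in the same way with $(X_e-p_e)^2$ in place of $X_e$. The contribution of $e$ to the linear terms is $\lambda b_e$ times
\begin{align*}
 s\alpha(2m_e-m_i-m_j)+(1-s)\beta(m_i+m_j-2m_\emptyset)
 &=m_e-\bigl[s^2m_e+s(1-s)(m_i+m_j)+(1-s)^2m_\emptyset\bigr]\\
 &=\EE[g(X_e-R_sX_e)].
\end{align*}
Its contribution to the quadratic terms is $-16\lambda^2b_e^2$ times
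\[
 s\alpha^2(y_i+y_j)+2(1-s)\beta^2y_\emptyset\le\tfrac98\EE\bigl[g\,R_s(X_e-p_e)^2\bigr],
\]
where we used $\alpha^2\le\frac98(1-s)$ and $2\beta^2\le1-s$. As $R_s$ is self-adjoint, (ii) follows.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:exp}]
Suppose that the event $\mathcal A=\{f>\EE f+t\}$ has probability at least $e^{-x}$. We show that $t\le C(\sigma x+x^2)$. The density $g_0=\ind_{\mathcal A}/\PP(\mathcal A)$ satisfies $\Ent(g_0)\le x$ and $\|g_0-1\|_2\le e^{x/2}$.

We define densities $g_k$ recursively. Let $h$ be the nondecreasing function associated with $g_k$ in Lemma~\ref{L:R}(ii). The function $s\mapsto(1+h(1)-h(s))^{-1}$ takes values in $(0,1]$. By the mean value theorem, there is $s\in[\frac12,\frac34]$ with $h'(s)\le4(1+h(1)-h(s))^2$. Put $g_{k+1}=R_sg_k$. We have $h(1)=\Ent(g_k)$, and $\Ent(g_{k+1})\le h(s)$ by convexity. Therefore
\[
 h'(s)\le4\ell_k^2,\qquad\text{where}\quad\ell_k=1+\Ent(g_k)-\Ent(g_{k+1})\ge1 .
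\]
Let $N=\lceil8x\rceil$. Then $\sum_{k<N}\ell_k\le N+x\le10x$, and $\|g_N-1\|_2\le1$ by Lemma~\ref{L:R}(i).

Define
\[
 M=\max\bigl\{\,\EE[g_k\ip b{X-p}]\colon 0\le k\le N,\ |b_e|\le|a_e|\text{ for all }e\,\bigr\},
\]
so that $t\le M$. Let $b$ be as in this definition. By~\eqref{eq:var}, $\EE[g_N\ip b{X-p}]\le4\sigma$. By~\eqref{eq:square} and the inequality $a_e^2\le|a_e|$, we also have $\EE[g_k\sum_eb_e^2(X_e-p_e)^2]\le\sigma^2+M$ for $k\le N$. Put $L=360x+2\sigma$. Lemma~\ref{L:R}(ii) with $\lambda=\ell_k/L\le\frac18$ gives, for $k<N$,
\[
 \EE\bigl[(g_k-g_{k+1})\ip b{X-p}\bigr]\le\ell_k\Bigl(4L+\frac{18(\sigma^2+M)}L\Bigr).
\]
Summing these inequalities from any starting index up to $N-1$, we get
\[
 M\le4\sigma+40xL+\frac{180x(\sigma^2+M)}L\le4\sigma+40xL+90\sigma x+\frac M2 .
\]
Hence $t\le M\le C(\sigma x+x^2)$.
\end{proof}

\section{Proof of Propositions~\ref{P:color} and~\ref{P:square}}\label{sec:proofs}
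The first proof uses the splitting-off operation, which Schrijver~\cite{Sch} employed to count Eulerian orientations. See~\cite{IMZ} for recent counting bounds that lose a constant factor per vertex.

To \emph{split off} two edges at a vertex $i$ means to detach them from $i$ and attach both to a new vertex of degree two. The resulting graph is simple and has the same set of edges. Its balanced colorings are exactly those of the old graph in which the two edges have opposite signs.

Let $\omega$ be a uniform balanced coloring, and let $i$ have degree $2m>0$. A \emph{random split} at $i$ splits off a pair chosen uniformly among the $m^2$ pairs of edges at $i$ with opposite signs. Since this number does not depend on $\omega$,
\begin{equation}\label{eq:posterior}
 \text{given the pairs split off so far, $\omega$ is a uniform balanced coloring of the current graph.}
\end{equation}

Suppose that every vertex outside a set $K$ has degree $0$ or $2$. Then the edges fall into \emph{strands}. A strand is either a path with both ends in $K$ (possibly at the same vertex) and no interior vertex in $K$, or a cycle avoiding $K$. Signs alternate along a strand, so its coloring is determined up to one global sign.

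\begin{proof}[Proof of Proposition~\ref{P:color}]
(i) Let $\theta$ be supported on the edges at $i$, and put $K=\{i\}$. Perform random splits at all other original vertices until they are isolated. A strand with both ends at $i$ has end edges of opposite signs if its length is even, and of equal signs if its length is odd. So half of the odd strands have positive ends and half have negative ends. Match the two halves by a uniform random bijection. The number of such bijections does not depend on $\omega$, so given the matching, $\omega$ is still uniform among the colorings compatible with it.

At this point the even strands and the matched pairs of odd strands carry independent uniform signs, and each of them has at most four edges at $i$. Thus $\ip\theta\omega$ is conditionally a Rademacher sum whose squared coefficients add up to at most $4|\theta|_\Gamma^2$. Both claims follow.

(ii) Let $K$ be a set of $\tau(\theta)$ vertices meeting every edge in the support of $\theta$. Perform random splits at the original vertices outside $K$ until they are isolated. For a strand $S$ put $y_S=\sum_{e\in S}\theta_e\omega_e$, and define
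\[
 \Phi=\prod_S\sqrt{\cosh(2y_S)} .
\]
As $\cosh$ is even, $\Phi$ depends on the current graph only. At present each strand contains at most two edges that meet $K$, so
\begin{equation}\label{eq:start}
 \Phi\le\exp\Bigl(\sum_Sy_S^2\Bigr)\le\exp\bigl(2|\theta|^2_\Gamma\bigr).
\end{equation}

We now perform random splits at the vertices of $K$, one at a time, and follow $\Phi$. Condition on the current graph, and let $i\in K$ have degree $2m>0$. For an edge $e$ at $i$ lying in the strand $S$, put $t_e=\tanh(2y_S)$. Then $t_e=c_e\omega_e$, where $c_e\in[-1,1]$ is determined by the current graph. Write $\sum_{e\ni i}c_e^2=2mq$.

Let $e,e'$ be the pair that is split off, and put $\zeta=t_et_{e'}$. If these edges lie in different strands, the strands merge, and the addition formula for $\cosh$ shows that $\Phi$ is multiplied by $\sqrt{1+\zeta}$. If they lie in the same strand, then $\Phi$ does not change and $\zeta\ge0$. In both cases the factor is at most $\sqrt{1+\zeta}$.

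Given $\omega$, we may take $e$ and $e'$ to be independent and uniform among the positive and the negative edges at $i$, respectively. The identity $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$ gives
\[
 \EE[\zeta\mid\omega]\le\frac1{4m^2}\Bigl(\sum_{e\ni i}c_e\omega_e\Bigr)^2,
 \qquad
 \EE[\zeta^2\mid\omega]=q^2-\frac1{4m^2}\Bigl(\sum_{e\ni i}c_e^2\omega_e\Bigr)^2 .
\]
By~\eqref{eq:posterior} and part (i), each of the two squared sums has mean at most $8mq$. So $\EE\zeta\le2q/m$ and $\EE\zeta^2\ge q^2-2q/m$. Squaring shows that $\sqrt{1+\zeta}\le1+\zeta/2-\zeta^2/12$ on $[-1,1]$. Therefore
\[
 \EE\sqrt{1+\zeta}\le1+\frac{7q}{6m}-\frac{q^2}{12}\le1+\frac{49}{12m^2}.
\]
Each split at $i$ lowers $m$ by one. Hence isolating $i$ multiplies the expectation of $\Phi$ by at most
\[
 \prod_{m\ge1}\Bigl(1+\frac{49}{12m^2}\Bigr)=\frac{\sinh(7\pi/\sqrt{12})}{7\pi/\sqrt{12}}<46<e^4 .
\]

Once all vertices of $K$ are isolated, the strands are disjoint cycles with independent uniform signs. The conditional expectation of $e^{\ip\theta\omega}$ is then $\prod_S\cosh(y_S)\le\Phi$. Together with~\eqref{eq:start}, this proves (ii).
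\end{proof}

The second proof needs two lemmas. The first is the three-row inequality of Fu--Qin--Wang, for which Appendix~\ref{sec:three} gives a short proof. The second is proved in Appendix~\ref{sec:slice}.

\begin{lemma}[{\cite[Theorem 5.1]{FQW}}]\label{L:three}
Place finitely many labeled particles, each of charge $+1$ or $-1$, on three sites, uniformly among the placements with a prescribed feasible total charge at each site. Let $P_i$ be the conditional expectation given the set of particles at site $i$. Then $P_1+P_2+P_3\le2$ on functions of mean zero.
\end{lemma}

\begin{lemma}\label{L:slice}
Let $\xi$ be uniform among the vectors in $\{0,1\}^N$ with exactly $m$ ones, where $0<m<N$. For a function $g$ of $\xi$, let $g_{kl}$ be its value after coordinates $k$ and $l$ are exchanged. Then
\[
 \sum_{k<l}\frac{\Cov(g,\ind_{\xi_k\ne\xi_l})^2}{\PP(\xi_k\ne\xi_l)}\le\frac14\sum_{k<l}\EE(g-g_{kl})^2 .
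\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{P:square}]
We start with $\calC$. For a set $U$ of three vertices put $H_U=\sum_{e\subset U}D_e$, so that $\calC=\sum_U(H_U^2-H_U)$. Condition on the subgraph induced on $[n]\setminus U$. This fixes the number of edges inside $U$, and the number of neighbors in $U$ of every outside vertex.

Regard an outside vertex with one neighbor in $U$ as a positive particle placed at that neighbor. Regard one with two neighbors as a negative particle placed at the third vertex of $U$. If $U$ spans one edge, add a negative particle at the vertex missed by that edge. If $U$ spans two edges, add a positive particle at their common vertex. The degree constraints then prescribe exactly the total charge at each vertex of $U$, and $E_{U\setminus\{i\}}=P_i$. By Lemma~\ref{L:three}, every nonzero eigenvalue of $H_U=3-\sum_iP_i$ is at least one. So $H_U^2\ge H_U$, and $\calC\ge0$.

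We turn to $\calD$. Let $e=\{i,j\}$ and $e'=\{k,l\}$ be disjoint. Let $M$ be the event that the edges between $e$ and $e'$ form a perfect matching. Let $\iota$ be the involution which replaces this matching by the other one on $M$, and is the identity off $M$. Fix a function $g$ and put
\[
 b(e,e')=\frac14\EE(g-g\circ\iota)^2-\EE\frac{\bigl(E_e[\ind_MD_eg]\bigr)^2}{E_e\ind_M},
\]
with $0/0=0$. We claim that
\begin{equation}\label{eq:disjoint}
 \EE[D_eg\,D_{e'}g]\ge\tfrac12\bigl(b(e,e')+b(e',e)\bigr).
\end{equation}
This claim finishes the proof. Indeed, condition on the subgraph induced on $[n]\setminus e$, and consider the outside vertices $k$ with exactly one neighbor in $e$. The indicators $\xi_k=X_{ik}$ determine the graph, and they are uniform subject to a fixed sum. The event $M$ is empty unless $k$ and $l$ are both such vertices. In that case $M=\{\xi_k\ne\xi_l\}$, and $\iota$ exchanges $\xi_k$ and $\xi_l$. Lemma~\ref{L:slice} therefore gives $\sum_{e'}b(e,e')\ge0$ for each $e$, and summing~\eqref{eq:disjoint} shows that $\EE[g\,\calD g]\ge0$.

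To prove~\eqref{eq:disjoint}, condition on $X_e$, on $X_{e'}$, on the subgraph induced outside $e\cup e'$, and on the numbers of neighbors that each outside vertex has in $e$ and in $e'$. Both $E_e$ and $E_{e'}$ preserve this information, and it fixes the number $\nu$ of edges between $e$ and $e'$. Among the outside vertices with exactly one neighbor in $e$, let $\alpha$ be the set of those adjacent to $i$. Define $\alpha'$ in the same way for $e'$ and $k$. The graph is described by $\alpha$, $\alpha'$ and the $2\times2$ block of adjacencies between $e$ and $e'$. The only constraints are that the block prescribes $|\alpha|$ and $|\alpha'|$. Moreover, $E_e=\EE[\,\cdot\mid\alpha']$ and $E_{e'}=\EE[\,\cdot\mid\alpha]$.

If $\nu\in\{0,4\}$, the block is fixed. If $\nu\in\{1,3\}$, it is given by the two endpoints of its single edge or non-edge. The endpoint in $e$ prescribes $|\alpha|$, and the endpoint in $e'$ prescribes $|\alpha'|$. In all these cases $\alpha$ and $\alpha'$ are independent, so the projections $D_e$ and $D_{e'}$ commute. The left-hand side of~\eqref{eq:disjoint} is then nonnegative, and the right-hand side vanishes because $M$ is empty.

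Let $\nu=2$. Denote by $\Pi$ and $\Pi'$ the averages over all relabelings of the ground set of $\alpha$ and of $\alpha'$, respectively, and put $\Pi_\iota g=\frac12(g+g\circ\iota)$. These three projections commute with each other and with $E_e,E_{e'}$. We also have $E_e=E_e\Pi\Pi_\iota$ and $E_{e'}=E_{e'}\Pi'\Pi_\iota$. Put $\Pi_0=\Pi\Pi'\Pi_\iota$, $g_0=\Pi_0g$ and $g_1=g-g_0$. The left-hand side of~\eqref{eq:disjoint} is the sum of the same expressions for $g_0$ and $g_1$.

On the kernel of $\Pi_0$ we have $E_eE_{e'}=E_eE_{e'}\Pi_0=0$. So there $E_e$ and $E_{e'}$ project onto orthogonal subspaces of the range of $\Pi_\iota$, and
\[
 \EE[D_eg_1\,D_{e'}g_1]=\|g_1\|_2^2-\|E_eg_1\|_2^2-\|E_{e'}g_1\|_2^2\ge\|g_1-\Pi_\iota g_1\|_2^2=\frac14\EE(g-g\circ\iota)^2 .
\]
The function $g_0$ depends only on the block. Off $M$, the two edges of the block share a vertex. If that vertex lies in $e'$, then $\alpha'$ determines the block and $D_eg_0=0$. If it lies in $e$, then $D_{e'}g_0=0$. On $M$, the functions $D_eg_0=\Pi_0D_eg$ and $D_{e'}g_0$ are equal to the constants $c=\EE[D_eg\mid M]$ and $c'=\EE[D_{e'}g\mid M]$. Hence
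\[
 \EE[D_eg_0\,D_{e'}g_0]=\PP(M)cc'\ge-\tfrac12\PP(M)(c^2+c'^2).
\]
By the Cauchy--Schwarz inequality, $\PP(M)c^2\le\EE\bigl[(E_e[\ind_MD_eg])^2/E_e\ind_M\bigr]$, and likewise for $c'$. This proves~\eqref{eq:disjoint}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{L:three}}\label{sec:three}
Suppose that $\sum_iP_ig=\kappa g$ with $\kappa>2$ and $\EE g=0$. We show that $g=0$. The functions $g_i=P_ig$ satisfy
\begin{equation}\label{eq:eigen}
 (\kappa-1)g_i=P_i(g_j+g_k),\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
Let $\pi$ exchange two particles of the same charge. It commutes with every $P_i$, so the functions $h_i=g_i\circ\pi-g_i$ also satisfy~\eqref{eq:eigen}. Now $h_i$ vanishes unless exactly one of the two particles is at site $i$. On that event at most one of $h_j,h_k$ is nonzero. Hence $(\kappa-1)\max_i\|h_i\|_\infty\le\max_i\|h_i\|_\infty$, and all $h_i$ vanish. So $g_i$ depends only on the number $n_i$ of positive particles at site $i$.

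The rest follows~\cite[Section 5.2]{FQW}. If $q_i$ are the prescribed charges, the law of $(n_1,n_2,n_3)$ is proportional to $\prod_i1/(n_i!\,(n_i-q_i)!)$ on the triples with a fixed sum. Each factor is log-concave. By comparing likelihood ratios, both $n_j$ and $n_k$ decrease stochastically when the conditioning $n_i=m$ is changed to $n_i=m+1$. In the quantile coupling of the two laws of $n_j$, one of $n_j,n_k$ therefore drops by one and the other is unchanged. If $L$ is the largest Lipschitz constant of the three maps $n_i\mapsto g_i$, then~\eqref{eq:eigen} gives $(\kappa-1)L\le L$. Thus each $g_i$ is constant, and $g=0$.

\section{Proof of Lemma~\ref{L:slice}}\label{sec:slice}
Write $I_{kl}=\ind_{\xi_k\ne\xi_l}$ and $\mu=\EE I_{kl}$. The Poincar\'e inequality for the Bernoulli--Laplace model~\cite{DS} states that $N\Var(g)\le\frac12\sum_{k<l}\EE(g-g_{kl})^2$. By duality, it is therefore enough to prove that for all coefficients $c_{kl}=c_{lk}$,
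\[
 \Var\Bigl(\sum_{k<l}c_{kl}I_{kl}\Bigr)\le\frac{N\mu}2|c|^2,\qquad\text{where}\quad|c|^2=\sum_{k<l}c_{kl}^2 .
\]
Since $\sum_{k<l}I_{kl}$ is constant, we may assume that $\sum_{k<l}c_{kl}=0$. Put $c_k=\sum_{l\ne k}c_{kl}$ and $S=\sum_kc_k^2$. Then $S=\sum_{k<l}c_{kl}(c_k+c_l)$ and $\sum_{k<l}(c_k+c_l)^2=(N-2)S$. The Cauchy--Schwarz inequality gives $S\le(N-2)|c|^2$.

For distinct $j,k,l$ we have $2I_{jk}I_{jl}=I_{jk}+I_{jl}-I_{kl}$, so $\EE I_{jk}I_{jl}=\mu/2$. For two disjoint pairs, the corresponding expectation is $r\mu$ with some $r\in[0,1]$. The products of coefficients sum to $S-2|c|^2$ over ordered couples of pairs sharing one element, and to $|c|^2-S$ over ordered couples of disjoint pairs. Hence the variance equals
\[
 \mu\Bigl(\frac S2+r\bigl(|c|^2-S\bigr)\Bigr)\le\mu\Bigl(\frac{N-2}2+1\Bigr)|c|^2=\frac{N\mu}2|c|^2 .
\]

\section{Examples}\label{sec:examples}
Let $w$ be the indicator of a cycle of length $2k$, and let all degrees be one. Then $X$ is one of the two perfect matchings of the cycle. If $a$ is the indicator of the first matching, then $f$ takes the values $0$ and $k$ with probability $\frac12$ each, while $\sigma^2=k/4$ and $\tau(a)=k$. So any Bernstein inequality for the weighted model needs a prefactor exponential in $\tau(a)$. Moreover $\Var(f)=k\sigma^2$, so Theorem~\ref{T:uniform} does not extend to general weights.

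Next, let $w$ be the indicator of a disjoint union of $n/(4d)$ copies of $K_{2d,2d}$, and let all degrees be $d$. Then $\Sigma^2=d/2$. The copies are independent, and on each of them $X$ is a disjoint union of two graphs $K_{d,d}$ with probability at least $2^{-4d^2}$. If $d$ is a sufficiently small multiple of $\sqrt{\log n}$, this happens on some copy with high probability, and then $\|A-\EE A\|\ge d$. So for general weights the term $\sqrt{\log n}$ in Theorem~\ref{T:norm} cannot be replaced by one of smaller order.
\end{document}
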